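# The Exact Learning Rate of the Group Sparse Additive Machine in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The group sparse additive machine (GroupSAM) of Chen, Wang, Deng and Huang is a kernel classifier that combines the hinge loss with an $\ell_{2,1}$ coefficient penalty. Its known generalization bound treats the number of groups as a constant, and its optimality was left open. Under the same assumptions, we determine the worst-case excess misclassification error of optimally tuned GroupSAM, up to constant factors, jointly in the sample size $n$, the number of groups $d$ and the number $k$ of active groups. For fixed $d$ the exponent is larger than the earlier one. For growing $d$ and a positive noise exponent there are three regimes, the last of which depends on $d$ only through $\log(ed/n)$. The matching lower bound holds for all regularization parameters simultaneously, so no tuning rule can beat it.

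## 1 Introduction

Sparse additive classifiers are intended for problems with many groups of variables, few of which matter. GroupSAM [1] fits one kernel expansion per group and penalizes the Euclidean norms of the coefficient vectors. The main theorem of [1] gives a polynomial learning rate in terms of a noise exponent $q$, a capacity exponent $s$ and an approximation exponent $\beta$. That theorem does not track $d$, does not reflect sparsity, and has no matching lower bound. This paper makes two contributions.

- We prove an upper bound for every $n,d,k$ and every regularization parameter $\lambda$. It implies the theorem of [1], improves its rate, and identifies a critical value of $\lambda$ above which the capacity term disappears.
- We prove a matching lower bound for GroupSAM, using one fixed kernel.

Several earlier results are related. The analysis in [1] builds on the stepping stone technique of Wu and Zhou [2]. Later variants such as [3] change the loss. Kernel-norm regularization is treated in [4, 5, 6]. Bounds for other sparse hinge-loss estimators appear in [7, 8], and those for least squares in [9]. We know of no sharper bound than [1] for GroupSAM itself. Table 1 compares the results.

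**Table 1: Guarantees for GroupSAM.**

| | [1] | This paper |
|---|---|---|
| Best exponent for fixed $d$ | at most $\frac{2\beta(q+1)}{2\beta(q+2)+2s(q+1)+\beta s(3q+2)}$ | $\frac{2\beta(q+1)}{2\beta(q+2)+s(q+1)}$ in expectation |
| Value at $q=s=1$, $\beta=1/2$ | $4/19$ | $2/5$ |
| Dependence on $d$ and $k$ | not tracked | sharp |
| Lower bound | none | all $\lambda$ simultaneously |

Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the proofs.

## 2 Group sparse additive machine

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$. An input consists of $d$ groups $x^{(1)},\dots,x^{(d)}$. Group $j$ carries a Mercer kernel $K^{(j)}$ and a weight $\tau_j\in[\tau_-,\tau_+]\subset(0,\infty)$.

Write $\mathcal R$ for the misclassification error, with $\mathrm{sgn}(0)=1$, and $f_c$ for the Bayes rule. The hinge risk is $\mathcal E(f)=\mathbb E(1-yf(x))_+$, and $\mathcal E_{\mathbf z}$ is its empirical version. For
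$$f=\sum_{j=1}^d\sum_{i=1}^n\alpha_i^{(j)}K^{(j)}(x_i^{(j)},\cdot),$$
let $\Omega(f)$ be the minimum of $\sum_j\tau_j\|\alpha^{(j)}\|_2$ over all such representations. GroupSAM returns any measurable choice
$$f_{\mathbf z}\in\arg\min_f\{\mathcal E_{\mathbf z}(f)+\lambda\Omega(f)\}.$$
We study
$$\mathrm{Ex}(\lambda)=\mathcal R(\mathrm{sgn}f_{\mathbf z})-\mathcal R(f_c).$$

## 3 Generalization error bound

Put $h(x)=|\mathrm{Prob}(y=1|x)-\mathrm{Prob}(y=-1|x)|$.

**Assumption A.** For some $q\in[0,\infty)$ and $\Delta>0$, we have $\rho_{\mathcal X}(h\le\Delta t)\le t^q$ for all $t>0$.

**Assumption B.** For some $s\in(0,2)$, the unit ball of each $\mathcal H_{K^{(j)}}$ satisfies $\log\mathcal N(\gamma)\le c_s\gamma^{-s}$ in $L^2(\nu)$, for all $\gamma>0$ and all empirical measures $\nu$. Here $\mathcal N$ is the covering number.

**Assumption C.** There are $\beta\in(0,1)$ and a set $J$ of $k$ groups such that, for all $\eta>0$,
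$$D(\eta):=\min_{f=\sum_{j\in J}f^{(j)}}\Big\{\mathcal E(f)-\mathcal E(f_c)+\eta\sum_{j\in J}\tau_j\|f^{(j)}\|^2_{K^{(j)}}\Big\}\le c_\beta\eta^\beta .$$

With $k=d$ these are the assumptions of [1]. The algorithm does not know $J$. Constants $c,C>0$ may change from line to line and depend only on $q,s,\beta,\Delta,c_s,c_\beta,\tau_\pm$.

Define
$$a(\lambda)=\Big(\frac{k\lambda}{\sqrt n}\Big)^{\frac\beta{1+\beta}},\qquad b(\lambda)=\Big(\big(\tfrac dn\big)^{1-\frac s4}\lambda^{-\frac s2}\Big)^{\frac{2(q+1)}{2(q+2)-s(q+1)}},$$
$$\lambda_*=\begin{cases}(d/n)^{\frac q{2q+4}},&d\le n,\\ \sqrt{\log(ed/n)},&d\ge n,\end{cases}\qquad \Psi_t(\lambda)=\min\big\{1,\ a(\lambda)+b(\lambda)\mathbf 1[\lambda\le t\lambda_*]\big\}.$$

**Theorem 1 (upper bound).** *Under Assumptions A–C there is a constant $t_1$, finite if $q>0$ and equal to $\infty$ if $q=0$, such that for all $n,d,k,\lambda$,*
$$\mathbb E\,\mathrm{Ex}(\lambda)\le C\,\Psi_{t_1}(\lambda).$$
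*Moreover, for $\delta\in(0,1)$ and $L=\log(3/\delta)$, with confidence $1-\delta$,*
$$\mathrm{Ex}(\lambda)\le C\Big\{\Psi_{t_1}(\lambda)+\Big(\frac Ln\Big)^{\frac{q+1}{q+2}}+\Big(\frac{\sqrt kL}{n}\Big)^{\frac{2\beta}{1+\beta}}\Big\}.$$

**Theorem 2 (lower bound).** *Fix $q,s,\beta$, and take $\tau_j=1$. There are a Mercer kernel on $[-1,1]^4$, used in every group, and positive constants $\Delta,c_s,c_\beta,t_0,c,C$ with the following property. For all $n\ge C$, $2\le k\le d$ and $Cn^{-\frac{q+1}{q+2}}\le r\le1$, there is a distribution satisfying Assumptions A–C for which, with probability at least $c$,*
$$\mathrm{Ex}(\lambda)\ge cr\quad\text{simultaneously for all $\lambda$ with }\Psi_{t_0}(\lambda)\ge r .$$

Below, "worst case" means the supremum over all kernels and distributions satisfying Assumptions A–C with $\tau_j=1$ and the constants of Theorem 2. Any smaller $\Delta$ or larger $c_s,c_\beta$ may also be used. Put
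$$\vartheta_*=\frac{2\beta(q+1)}{2\beta(q+2)+s(q+1)},\qquad r_*=\min\Big\{1,\ \Big(\frac{d^{1-s/4}k^{s/2}}{n}\Big)^{\vartheta_*},\ a(\lambda_*)\Big\}.$$

**Corollary 1 (exact rate).** *Let $n\ge C$ and $2\le k\le d$, and assume that $q>0$ or $k\ge\sqrt d$.*

1. *With the best deterministic $\lambda$, the worst-case expected excess error is of order $r_*$. No data-dependent or oracle choice of $\lambda$ achieves a smaller order.*
2. *If $k\ge\sqrt d$, in particular in the setting of [1], the worst-case expected excess error is of order $\min\{1,a(\lambda)+b(\lambda)\}$ for every $\lambda$.*

For $q>0$, the rate $r_*$ has the following order, truncated at $1$. Here $k_*=\sqrt d\,(d/n)^{\frac{q+1}{\beta(q+2)}}$.

| Regime | Exact rate |
|---|---|
| $d\le n$, $k\ge k_*$ | $\big(d^{1-s/4}k^{s/2}/n\big)^{\vartheta_*}$ |
| $d\le n$, $k\le k_*$ | $\big(k\,d^{\frac q{2q+4}}\,n^{-\frac{q+1}{q+2}}\big)^{\frac\beta{1+\beta}}$ |
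| $d\ge n$ | $\big(k\sqrt{\log(ed/n)/n}\big)^{\frac\beta{1+\beta}}$ |

**Corollary 2 (fixed dimension).** *Fix $k=d$ and take $\lambda=n^{-\theta}$ with $-\frac12<\theta<\frac{4-s}{2s}$. With confidence $1-\delta$, we have $\mathrm{Ex}(\lambda)\le C_d\log(3/\delta)\,n^{-\vartheta}$, where*
$$\vartheta=\min\Big\{\frac{\beta(2\theta+1)}{2\beta+2},\ \frac{(q+1)(2-s/2-s\theta)}{4+2q-s(q+1)},\ \frac{2\beta}{1+\beta}\Big\}.$$
*In expectation the third term can be omitted. For $d\ge2$, neither exponent can be increased in the worst case, for any such $\theta$.*

We compare these results with earlier work.

*1) Compared with the original bound.* The exponent in [1] is
$$\min\Big\{\frac{q+1}{q+2},\ \frac{\beta(2\theta+1)}{2\beta+2},\ \frac{(q+1)(2-s-2s\theta)}{4+2q+sq},\ \frac{3+5\beta+2\beta\theta-2\theta}{4+4\beta}\Big\}.$$
Our second term has a larger numerator and a smaller denominator than its third term. The minimum of its second and fourth terms never exceeds $2\beta/(1+\beta)$. Hence Corollary 2 implies that theorem. Balancing its second and third terms gives the entry in Table 1.

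*2) Compared with kernel-norm regularization.* For fixed $d$, the SVM with the additive kernel has exponent
$$\min\Big\{\frac{2\beta}{1+\beta},\frac{2\beta(q+1)}{2\beta(q+2)+s(q+1-\beta)}\Big\}$$
by [4, Theorem 7.23]. This exceeds $\vartheta_*$ whenever $\vartheta_*<2\beta/(1+\beta)$. In that range, Theorem 2 shows that GroupSAM is not minimax optimal, however it is tuned.

*3) Compared with related techniques.* The error decomposition and the hypothesis error bound come from [1, 2]. That an $\ell_2$ coefficient penalty squares the spectrum is familiar from regression [10]. Double samples were used for data-dependent classes in [11], and the $L^1$ form of the hinge margin condition is exploited in [7]. We also use Kiefer–Wolfowitz designs [12] in regularized form (see, e.g., [13]), and Maurey's sampling method for convex hulls as in [14]. The new parts are the entropy bound for the group coefficient ball, its combination with a noise cutoff that varies with the chaining scale, and the lower bound.

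**Proof sketch.** Let $\pi$ denote clipping to $[-1,1]$, and let $f_\eta$ attain $D(\eta)$. We keep the penalty in the quantity to be bounded:
$$Z=\mathcal E(\pi f_{\mathbf z})-\mathcal E(f_c)+\lambda\Omega(f_{\mathbf z})\le3 .$$

**Proposition 1.** *We have $\mathrm{Ex}(\lambda)\le Z=E_1+E_2+E_3+D(\eta)$, where*
$$\begin{aligned}E_1&=\mathcal E(\pi f_{\mathbf z})-\mathcal E(f_c)-\big(\mathcal E_{\mathbf z}(\pi f_{\mathbf z})-\mathcal E_{\mathbf z}(f_c)\big),\\ E_2&=\mathcal E_{\mathbf z}(f_\eta)-\mathcal E_{\mathbf z}(f_c)-\big(\mathcal E(f_\eta)-\mathcal E(f_c)\big),\\ E_3&=\mathcal E_{\mathbf z}(\pi f_{\mathbf z})+\lambda\Omega(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_\eta)-\eta\sum_{j\in J}\tau_j\|f^{(j)}_\eta\|^2_{K^{(j)}} .\end{aligned}$$

**Proof.** The equality is algebraic. For the inequality, put $U_f=|\pi f-f_c|\in[0,2]$. The excess hinge loss of $\pi f$ is $g_f=yf_c(x)U_f(x)$, whose mean is $\mathbb E(hU_f)$. Also $U_f\ge1$ wherever $\mathrm{sgn}f\ne f_c$. ∎

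The term $E_1$ is controlled by the entropy of the coefficient ball, which is much smaller than that of the RKHS ball containing it. The lower bound uses two blocks of groups. One fails when $\lambda$ is too large, and the other when $\lambda$ is too small.

## 4 Conclusion

We have determined the worst-case learning rate of GroupSAM jointly in $n$, $d$ and $k$, including the price of inactive groups. Our bounds are not shown to match when $q=0$ and $k<\sqrt d$, and Theorem 2 does not cover $k=1$. For $k<\sqrt d$, we also do not locate the transition inside the window $t_0\lambda_*<\lambda\le t_1\lambda_*$. This window does not affect the optimal rate.

## Appendix A. Technical proof of Theorem 1

Write
$$p=s/2,\qquad v=\frac q{q+1},\qquad \omega=2-v-p>0,\qquad \mu=\frac{\lambda}{\sqrt n},$$
so that $b^\omega=d^{1-p/2}\mu^{-p}/n$. For $M\ge1$ define
$$\varepsilon_M=\Big(\frac Mn\Big)^{\frac1{2-v}},\qquad V(M)=\begin{cases}\sqrt{M/\log(ed/M)},&M\le d,\\ \sqrt d\,(M/d)^{1/p},&M\ge d.\end{cases}$$
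Since $V(M)\ge c\sqrt d(M/d)^{1/p}$ for every $M$, substitution gives
$$\frac{\mu V(M)}{\varepsilon_M}\ge c\Big(\frac{\varepsilon_M}{b}\Big)^{\omega/p},\quad\text{with equality and $c=1$ if }M\ge d. \tag{1}$$
For $M_*=\min\{n,d\}$ we have
$$\mu V(M_*)/\varepsilon_{M_*}=\lambda/\lambda_* . \tag{2}$$

The function $a$ increases, $b$ decreases, and $a^{p(1+\beta)/\beta}b^\omega=d^{1-p/2}k^p/n$. Thus $\min_\lambda\max\{a,b\}=(d^{1-p/2}k^p/n)^{\vartheta_*}$. Considering $\lambda\le t\lambda_*$ and $\lambda>t\lambda_*$ separately gives, for each fixed finite $t>0$,
$$\inf_\lambda\Psi_t(\lambda)\asymp r_*\ge n^{-\vartheta_0},\qquad \vartheta_0=\max\Big\{\vartheta_*,\frac{\beta}{(1+\beta)(2-v)}\Big\}<\frac1{2-v}. \tag{3}$$

### A.1 Hypothesis error estimate

**Proposition 2** ([1], restricted to $J$). *We have $E_3\le k\mu/(2\eta)$.*

**Proof.** Let $\bar f$ minimize $\mathcal E_{\mathbf z}(f)+\eta\sum_{j\in J}\tau_j\|f^{(j)}\|^2_{K^{(j)}}$ over sums of components in $J$. The optimality conditions give
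$$\bar f^{(j)}=\frac1{2\eta\tau_jn}\sum_i\xi_iy_iK^{(j)}(x_i^{(j)},\cdot),\qquad \xi_i\in[0,1].$$
Hence $\lambda\Omega(\bar f)\le k\mu/(2\eta)$. Clipping does not increase the loss. Comparing $f_{\mathbf z}$ with $\bar f$, and then $\bar f$ with $f_\eta$, gives $E_3\le\lambda\Omega(\bar f)$. ∎

### A.2 Capacity of the coefficient ball

We use the following standard facts [15, 16].

- **Ellipsoids.** An ellipsoid with decreasing semi-axes $a_i$ satisfies $\log\mathcal N(\gamma)\le C\gamma^{-s}$ for all $\gamma>0$ if and only if $a_i\le C'i^{-1/s}$ for all $i$. Each constant depends only on the other and on $s$.
- **Dual Sudakov inequality.** In a seminorm $\|\cdot\|$, the Euclidean unit ball satisfies $\log\mathcal N(\gamma)\le C(\mathbb E\|G\|/\gamma)^2$, where $G$ is standard Gaussian.
- **Type 2.** Independent centered random elements of $L^t$, $t\ge2$, satisfy $\mathbb E\|\sum_i X_i\|\le C_t(\sum_i\mathbb E\|X_i\|^2)^{1/2}$.

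Fix $t=q+3$, a finitely supported probability measure $Q$, and points $x_1,\dots,x_N$. Put
$$F_j=\Big\{N^{-1/2}\sum_{i=1}^N\alpha_iK^{(j)}(x_i^{(j)},\cdot):\|\alpha\|_2\le1\Big\},\qquad F=\mathrm{conv}\bigcup_{j=1}^dF_j .$$

**Lemma 1.** *The functions in $F_j$ are bounded by $C$, and $\log\mathcal N(F_j,L^t(Q),\gamma)\le C\gamma^{-p}$ for all $\gamma>0$.*

**Proof.** Drop the index $j$. Write $K_x=K(x,\cdot)$ and $T_\nu=\int K_x\otimes K_x\,d\nu$. In $L^2(\nu)$, the RKHS unit ball $B$ is an ellipsoid whose semi-axes are the square roots of the eigenvalues $\sigma_i$ of $T_\nu$. Assumption B and continuity in the weights of $\nu$ give $\sigma_i\le Ci^{-2/s}$ for every finitely supported probability $\nu$. Dirac measures then give $K(x,x)\le C$.

The set $F_j$ is an ellipsoid in the RKHS with semi-axes $\sqrt{\sigma_i}$, where $\nu$ is the empirical measure of $x_1,\dots,x_N$. It is therefore bounded, and it is covered by $\exp(C\gamma^{-s})$ RKHS balls of radius $\gamma$. It remains to show that
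$$\log\mathcal N(B,L^t(Q),\gamma)\le C\gamma^{-s}. \tag{4}$$
Composing the two covers then gives radius $\gamma^2$ with $\exp(C\gamma^{-s})$ balls, as claimed.

To prove (4), project onto the span of $\{K_x:x\in\mathrm{supp}\,Q\}$. This does not change function values on the support. Let $\nu$ maximize $\log\det(T_\nu+\gamma^2I)$ among probabilities on that support, and put $A=T_\nu+\gamma^2I$. Differentiating towards the Dirac measure at a support point $x$ yields
$$\langle K_x,A^{-1}K_x\rangle\le\mathrm{tr}(A^{-1}T_\nu)=\sum_i\frac{\sigma_i}{\sigma_i+\gamma^2}\le C\gamma^{-s},$$
where the last step uses $s<2$.

Consider the Euclidean norm given by $\|f\|_A^2=\|f\|^2_{L^2(\nu)}+\gamma^2\|f\|_K^2$. By the ellipsoid estimate, $B$ is covered by $\exp(C\gamma^{-s})$ balls of radius $3\gamma$ in this norm. The standard Gaussian $G$ of this norm has $\mathrm{Var}\,G(x)=\langle K_x,A^{-1}K_x\rangle$, so $\mathbb E\|G\|_{L^t(Q)}\le C\gamma^{-s/2}$. By the dual Sudakov inequality, each of these balls is covered by $\exp(C\gamma^{-s})$ balls of $L^t(Q)$-radius $\gamma$. This proves (4). ∎

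**Lemma 2.** *For every integer $M\ge1$, the set $F$ is covered by $e^{CM}$ sets of $L^t(Q)$-diameter at most $C/V(M)$.*

**Proof.** Take integers $1\le m\le d$ and $l_0\ge0$ such that $l_0=0$ or $m=d$. We construct a cover with
$$\text{radius }C2^{-l_0}m^{-1/2},\qquad\text{log-cardinality }Cm\big(2^{l_0p}+\log(ed/m)\big). \tag{5}$$

Write an element of $F$ as $\sum_j\kappa_jf_j$, with $f_j\in F_j$ and $\kappa$ a probability vector. Successive nets from Lemma 1 give
$$f_j=g_j+\sum_{l>l_0}e_{j,l},\qquad\|e_{j,l}\|\le C2^{-l}.$$
Here $e_{j,l}$ ranges over a fixed set of size $\exp(C2^{lp})$. The bounded function $g_j$ ranges over a fixed set of size $\exp(C2^{l_0p})$, and we take $g_j=0$ if $l_0=0$.

If $l_0>0$, round each $\kappa_j$ independently and without bias to an adjacent multiple of $2^{-l_0}/d$. By type 2, some outcome changes $\sum_j\kappa_jg_j$ by at most $C2^{-l_0}d^{-1/2}$. The rounded weights sum to at most $2$, so there are at most $\exp(Cd(l_0+1))$ choices for them. There are at most $\exp(Cd2^{l_0p})$ choices for $(g_j)_j$.

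For $l=l_0+i$ with $i\ge1$, replace $\sum_j\kappa_je_{j,l}$ by an average of $m_i=\lfloor m2^{-i}\rfloor$ terms sampled according to $\kappa$. Use zero if $m_i=0$. By type 2, some outcome has error at most $C2^{-l}(m2^{-i})^{-1/2}$. The average is determined by a multiset of size $m_i$ from $d\exp(C2^{lp})$ elements. The logarithm of the number of such multisets is at most
$$Cm2^{-i}\big(2^{lp}+i+\log(ed/m)\big).$$
Since $p<1$, summing over $i$ proves (5).

For $M\ge d$, choose $m=d$ and $2^{l_0}\asymp(M/d)^{1/p}$. For $M<d$, choose $l_0=0$ and $m=\lfloor M/\log(ed/M)\rfloor$. If this $m$ is zero, the boundedness of $F$ suffices. ∎

### A.3 Sample error estimate

Write $P$ for expectation under $\rho$ and $P_n$ for the empirical mean. The inequality $U_f^2\le2hU_f/y+4\cdot\mathbf 1[h\le y]$, with $y=x^{1/(q+1)}$, shows that
$$P(hU_f)\le x\ \Longrightarrow\ PU_f^2\le Cx^v. \tag{6}$$

**Proposition 3.** *There are constants $C_0$ and $t_1$ such that, if $r\ge C_0b$, or if $q>0$ and $\lambda>t_1\lambda_*$, then*
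$$\mathrm{Prob}\{Z>r,\ E_1>Z/2\}\le C\exp(-cnr^{2-v}).$$

**Proof.** We may assume that $r\le3$ and that $nr^{2-v}$ exceeds a large constant. It suffices to bound the probability of $\{Z\le2r,\ E_1>r/2\}$ and then sum over $r,2r,4r,\dots$.

*Step 1: a double sample.* Let $P_n'$ be the empirical mean of an independent sample, and put $P_{2n}=(P_n+P_n')/2$. Condition on a sample in the event above, and let $f=f_{\mathbf z}$. By (6) and the Chebyshev and Markov inequalities, with probability at least $1/2$,
$$(P_n'-P_n)g_f\ge r/4,\qquad P_n'(hU_f)\le8r.$$
Put $\varphi_f=(yf_c-h/128)U_f$. Since $P_n'-P_n=2(P_n'-P_{2n})$, these inequalities imply
$$(P_n'-P_n)\varphi_f\ge\tfrac1{64}\big(r+P_{2n}(hU_f)\big). \tag{7}$$
Also $\lambda\Omega(f)\le2r$. Hence $f\in\mathcal F:=(Cr/\mu)F$, where $F$ is built on all $2n$ inputs. It now suffices to bound the probability that some $f\in\mathcal F$ satisfies (7).

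Chernoff's bound at dyadic values of $y$ shows that, outside an event of probability $C\exp(-cnr^v)\le C\exp(-c'nr^{2-v})$,
$$P_{2n}(h\le y)\le Cy^q\quad\text{for all }y\ge r^{1/(q+1)}. \tag{8}$$
For $q=0$ this is automatic. The class $\mathcal F$, the measure $P_{2n}$ and the event (8) are unchanged when the $i$-th points of the two samples are swapped. We may therefore fix a double sample satisfying (8) and replace the left side of (7) by
$$X_f=\frac1n\sum_i\sigma_i\big(\varphi_f(z_i')-\varphi_f(z_i)\big),$$
where the $\sigma_i$ are independent random signs.

*Step 2: entropy of a shell.* For $r'=2r,4r,\dots$, consider the functions $f\in\mathcal F$ with
$$r'/2\le r+P_{2n}(hU_f)<r'.$$
As in (6), they satisfy $P_{2n}U_f^2\le Cr'^v$.

Given $\gamma\in(0,1]$, put
$$y=(r'/\gamma)^{1/(q+1)},\qquad w=\min\{1,(y/h)^{q+1}\},\qquad Q=\frac{wP_{2n}}{P_{2n}w}.$$
Integrating (8) gives $P_{2n}w\le Cy^q$. For every real $u$,
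$$u^2\le\frac{\gamma h|u|}{y}+\gamma^2w+\gamma^{2-t}w|u|^t.$$
Indeed, the first two terms suffice when $|u|\le\gamma\max\{1,h/y\}$, and the third suffices otherwise.

Apply this to $u=U_f-U_{f'}$, noting that $|u|\le|f-f'|$. For $f,f'$ in the shell,
$$\|f-f'\|_{L^t(Q)}\le\gamma\ \Longrightarrow\ P_{2n}(U_f-U_{f'})^2\le Cr'^v\gamma^{2-v}.$$
Lemma 2 is uniform in $Q$, so we may choose a different $Q$ for each $M$. Thus the functions $U_f$ in the shell are covered by $e^{CM}$ sets of $L^2(P_{2n})$-diameter at most
$$Cr'^{v/2}\min\Big\{1,\frac r{\mu V(M)}\Big\}^{1-v/2}.$$

*Step 3: chaining.* Increments of $X_f$ are subgaussian with scale $Cn^{-1/2}\|U_f-U_{f'}\|_{L^2(P_{2n})}$. They are also bounded deterministically by $C\|U_f-U_{f'}\|_{L^2(P_{2n})}$. Chain over $M=1,2,4,\dots\le n$, and use the deterministic bound for the remainder. Since $\sqrt{M/n}=\varepsilon_M^{1-v/2}$, we get
$$\mathbb E_\sigma\sup_{\rm shell}X_f\le Cr'^{v/2}\big(n^{-1/2}+\Sigma\big),\qquad \Sigma=\sum_M\min\Big\{\varepsilon_M,\frac{r\varepsilon_M}{\mu V(M)}\Big\}^{1-v/2}.$$

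Suppose first that $r\ge C_0b$. Split the sum at $\varepsilon_M=\sqrt{rb}$. Use the first entry of the minimum below this level, and the second entry with (1) above it. Both sums are geometric, so $\Sigma\le Cr^{1-v/2}(b/r)^{c}$.

Suppose instead that $q>0$ and $\lambda>t_1\lambda_*$. Put $\phi_M=\varepsilon_M/V(M)$. For $M\le M_*$,
$$\phi_M/\phi_{M_*}\le(M/M_*)^{\frac q{2q+4}}\sqrt{1+\log(M_*/M)}.$$
For $M\ge d$, $\phi_M$ decreases as a negative power of $M$. Hence (2) gives $\Sigma\le C(r\lambda_*/\lambda)^{1-v/2}$.

In either case, large enough $C_0$ and $t_1$ make the expected supremum at most $r'/256$. On the other hand, (7) requires the supremum to reach $r'/128$. A Rademacher supremum whose coefficient vectors have squared norm at most $\sigma^2$ exceeds its mean by $x$ with probability at most $\exp(-cx^2/\sigma^2)$ [17]. Here $\sigma^2\le Cr'^v/n$, so the shell contributes at most $\exp(-cnr'^{2-v})$. Summing over the shells completes the proof. ∎

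**Proposition 4.** *We have $\mathbb E(E_2)_+\le C\big(D(\eta)+n^{-1/(2-v)}\big)$. If $L\le n$, then with confidence $1-2\delta/3$,*
$$E_2\le C\Big\{D(\eta)+\Big(\frac Ln\Big)^{\frac1{2-v}}+\sqrt{\frac{kD(\eta)}\eta}\,\frac Ln\Big\}.$$

**Proof.** As in [1], write $E_2=(P_n-P)\xi+(P_n-P)g_{f_\eta}$, where $\xi$ is the loss removed by clipping $f_\eta$. Then
$$0\le\xi\le\|f_\eta\|_\infty\le C\sqrt{kD(\eta)/\eta}.$$
Both $P\xi$ and $Pg_{f_\eta}$ lie in $[0,D(\eta)]$, and (6) gives $Pg_{f_\eta}^2\le CD(\eta)^v$. Consequently
$$\mathbb E(E_2)_+\le P\xi+C\sqrt{D(\eta)^v/n},$$
and Young's inequality gives the first claim. For the second, apply Bernstein's inequality to each term, using $P\xi^2\le\|\xi\|_\infty P\xi$, and then Young's inequality. ∎

### A.4 Proof of Theorem 1

Take $t_1$ from Proposition 3, with $t_1=\infty$ if $q=0$. By Propositions 1 and 2,
$$Z\le2\Big((E_2)_++D(\eta)+\frac{k\mu}{2\eta}\Big)+Z\,\mathbf 1[E_1>Z/2].$$

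For the expectation bound, choose $\eta=(k\mu)^{1/(1+\beta)}$, apply Proposition 4, and integrate the tail in Proposition 3. The remaining term $n^{-1/(2-v)}$ is absorbed by (3).

For the confidence bound we may assume $L\le n$. Choose $\eta=\max\{k\mu,kL^2/n^2\}^{1/(1+\beta)}$. Then both $k\mu/\eta$ and $\sqrt{kD(\eta)/\eta}\,L/n$ are at most $C\eta^\beta$. Apply Proposition 4, and apply Proposition 3 with
$$r=C_0b\,\mathbf 1[\lambda\le t_1\lambda_*]+C(L/n)^{1/(2-v)}.$$
Finally, $\mathrm{Ex}(\lambda)\le1$ permits truncation at $1$ in both bounds. ∎

## Appendix B. Technical proof of Theorem 2

### B.1 The kernel and the distribution

Choose odd continuous functions $\psi_i:[-1,1]\to[-1,1]$, $i\ge1$, with disjoint supports and $\psi_i(1/i)=1$. For $(\mathbf u,\xi)\in[-1,1]^3\times[-1,1]$, put
$$K\big((\mathbf u,\xi),(\mathbf u',\xi')\big)=\mathbf u\cdot\mathbf u'+\sum_{i\ge1}i^{1-2/s}\psi_i(\xi)\psi_i(\xi').$$
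The series converges uniformly, so $K$ is a Mercer kernel.

For any probability $\nu$, the operator $T_\nu$ has trace at most $4$. The features after the first $i+3$ contribute at most $i^{1-2/s}$ to this trace. Thus $\sigma_{2i+3}\le i^{-2/s}$, and Assumption B follows from the ellipsoid estimate.

The distribution has two parameters: a small $\epsilon>0$, and a power of two $M\le c_1n$, where $c_1$ is small. Put
$$\Gamma_0=10^4,\qquad\Gamma=120\Gamma_0,\qquad\zeta=(\epsilon^{1+1/\beta}/k)^{1/2}\le\epsilon,\qquad h_0=(8M/n)^{1/(q+2)}.$$
Block I uses the first $k_1=\lfloor k/2\rfloor$ groups. Block II uses the other $d_2\ge d/2$ groups. The atoms of each block have input zero in the groups of the other block. Since $K(0,\cdot)=0$, the GroupSAM objective splits into two separate problems.

**Block I** has three atoms. Each has the same input $(\mathbf u,0)$ in all $k_1$ groups.

| $\mathbf u$ | Mass | $\mathrm{Prob}(y=1\mid x)$ |
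|---|---|---|
| $o_1=(1,0,0)$ | $1/4$ | $3/4$ |
| $o_2=(1,\Gamma\epsilon,\zeta)$ | $1/4$ | $3/4$ |
| $o_3=(1,-1,0)$ | $\epsilon$ | $0$ |

**Block II** uses a factorization $M=m\ell$ and a matrix $H\in\{\pm1\}^{\ell\times d_2}$ whose first row consists of ones. Both are specified in B.3. It has three kinds of atoms.

- A *test atom* $(i,l)$, for $i\le m$ and $l\le\ell$, has input $((\frac14,0,0),H_{lj}/i)$ in group $j$ of the block. Its mass is $1/(nh_0^2)$, and $\mathrm{Prob}(y=1|x)=(1+h_0)/2$. The total test mass is $h_0^q/8$.
- The *anchor* has input $((1,0,0),0)$ in each group of the block, mass $1/8$ and label $1$.
- The $2m$ *auxiliary atoms* $(i,\pm)$ have input $((1,0,0),\pm1/i)$ in each group of the block and label $1$. They share the remaining mass equally, so each has mass at least $1/(16m)$.

Only test atoms have $h(x)<1/2$. Thus Assumption A holds with $\Delta=1/2$.

To check Assumption C, consider $f^0=u_1^{(1)}+4u_1^{(k_1+1)}$, which has excess hinge risk $2\epsilon$. Adding
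$$2u_2^{(1)}-\frac{2\Gamma\epsilon}{k_1\zeta}\sum_{j\le k_1}u_3^{(j)}$$
makes the excess risk zero. These functions use $k_1+1\le k$ groups, and $k_1\ge k/3$. Together with the zero function, they give
$$D(\eta)\le\min\big\{1,\ 21\eta+\min\{2\epsilon,\,12\Gamma^2\eta\epsilon^{1-1/\beta}\}\big\}\le C\eta^\beta.$$
The last step uses $\min\{x,y\}\le x^{1-\beta}y^\beta$.

### B.2 Large regularization parameters

**Proposition 5.** *Let $\epsilon\le c$ and $n\ge C$. With probability at least $1-2\cdot10^{-4}$, we have $\mathrm{Ex}(\lambda)\ge\epsilon$ for all $\lambda$ with $a(\lambda)\ge\epsilon$.*

**Proof.** With the stated probability, the following hold. The empirical mass of $o_3$ is at most $\Gamma_0\epsilon$. At each of $o_1$ and $o_2$, the empirical masses $p_\pm$ of the two labels satisfy $p_-\ge1/20$ and $p_+-p_-\ge1/20$. We work on this event. At $o_1$ and $o_2$, predicting $x$ instead of $1$ then increases the empirical loss by at least $|x-1|/20$.

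On Block I, $f_{\mathbf z}$ has the form $\mathbf w\cdot\mathbf u$. Its penalty there is $\mu R$, where $R=\sqrt n\sum_{j\le k_1}\|\alpha^{(j)}\|_2$. By Cauchy–Schwarz,
$$|w_2|\le C\sqrt\epsilon\,R,\qquad|w_3|\le\zeta R.$$
Spreading coefficients evenly over the copies of $o_1$ realizes $(x,0,0)$ with penalty at most $3\mu|x|$. Comparison with $(1,0,0)$ gives
$$\tfrac1{20}\big(|w_1-1|+|w_1+\Gamma\epsilon w_2+\zeta w_3-1|\big)+\mu R\le2\Gamma_0\epsilon+3\mu. \tag{9}$$

The condition $a(\lambda)\ge\epsilon$ means $\mu\ge\zeta^2$. If both $o_1$ and $o_3$ are classified correctly, then $0\le w_1<w_2$. We rule this out in two cases.

If $\mu\le\epsilon$, then $\zeta|w_3|\le\mu R$. By (9), both $|w_1-1|$ and $\Gamma\epsilon|w_2|$ are at most $60\Gamma_0\epsilon$. Hence $w_2\le1/2\le w_1$.

If $\mu>\epsilon$, then (9) gives $R\le3\Gamma_0$. Suppose that $0\le w_1<w_2$, so that $R>0$. Relative to the zero function, $\mathbf w$ lowers the loss by at most $|w_1|+|w_2|+|w_3|\le C\sqrt\epsilon R$. The vector $(x,0,0)$ with $x=R/(3\Gamma_0)\le1$ has no larger penalty, and it lowers the loss by at least $x/10-\Gamma_0\epsilon x\ge x/20$. For small $\epsilon$ this contradicts optimality.

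Thus $o_1$ or $o_3$ is misclassified, which costs at least $\epsilon$. ∎

### B.3 Small regularization parameters

We use the following theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [18], with absolute constants $c$ and $C_1\ge2$. If $C_1\ell\le N\le2^\ell$, there are $N$ vectors in $\{\pm1\}^\ell$ whose absolute convex hull contains
$$c\big([-1,1]^\ell\cap\sqrt{\log(N/\ell)}\,B_2^\ell\big),$$
where $B_2^\ell$ is the Euclidean unit ball.

**Lemma 3.** *One can choose $m,\ell,H$ so that, for all $Y_1,\dots,Y_m\in[-2,2]^\ell$, there are vectors $c_{i\cdot}\in\mathbb R^{d_2}$ with $Hc_{i\cdot}=Y_i$ and*
$$m^{1/p-1/2}\sum_j\|c_{\cdot j}\|_2\le C\max\{1,V(M)\}.$$

**Proof.** If $C_1M\le d_2$, take $m=1$ and $\ell=M$. When $d_2\ge2^M$, include all sign vectors as columns, which gives $\|c\|_1\le2$. Otherwise the quoted theorem with $N=d_2$ gives $\|c\|_1\le C\sqrt{M/\log(d_2/M)}\le CV(M)$.

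If $C_1M>d_2$, let $\ell$ be the largest power of two not exceeding $\min\{M,d_2\}$. Use a Hadamard matrix for the first $\ell$ columns, and give the other columns zero coefficients. Then $\|c_{i\cdot}\|_2\le2$, so the left side is at most $2\sqrt\ell\,m^{1/p}\le CV(M)$.

In all cases, changing the signs of columns makes the first row consist of ones. ∎

**Proposition 6.** *Let $c_1$ be small enough and $n\ge C$. With probability at least $4\cdot10^{-4}$, for all $\lambda$,*
$$\mathrm{Ex}(\lambda)\ge c\,\varepsilon_M-C\mu\max\{1,V(M)\}.$$
*The constants $c,C$ in this inequality do not depend on $c_1$.*

**Proof.** Let $S_x$ be the sum of the sample labels at a test atom $x$. Its mean is $1/h_0$, and its variance lies in $[h_0^{-2}/2,h_0^{-2}]$. Its summands are bounded. For small $h_0$, the Berry–Esseen theorem gives
$$\mathrm{Prob}(S_x\le-1/h_0)\ge\Phi(-2\sqrt2)-Ch_0\ge0.002 ,$$
where $\Phi$ is the standard normal distribution function.

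Call $i$ *good* if both atoms $(i,\pm)$ occur at least $n/(32m)$ times, and *bad* otherwise. By Chebyshev's inequality, $i$ is bad with probability at most $128m/n\le16h_0^2$. Define
$$W=\frac{\#\{x:S_x\le-1/h_0\}}{nh_0}-\frac2n\sum_{x=(i,l),\ i\text{ bad}}|S_x| .$$
Then $W\le M/(nh_0)$. Since $\mathbb ES_x^2\le2h_0^{-2}$, Cauchy–Schwarz gives
$$\mathbb EW\ge(0.002-8\sqrt2h_0)\frac M{nh_0}\ge10^{-3}\frac M{nh_0}.$$
Also $M/(nh_0)\ge\varepsilon_M/8$. Hence, with probability at least $4\cdot10^{-4}$, we have $W\ge c\varepsilon_M$ and the anchor occurs at least $n/16$ times. We work on this event.

Apply Lemma 3 with $Y_{il}=-2\cdot\mathbf 1[S_{(i,l)}<0]$ for good $i$, and set $c_{i\cdot}=0$ for bad $i$. On Block II, consider
$$f^1=4u_1^{(k_1+1)}+\sum_{i,j}c_{ij}\psi_i(\xi^{(j)}).$$
At test atoms with good $i$, this function equals the empirical majority label. At other test atoms it equals $1$. At the anchor and the auxiliary atoms it is at least $2$, because the first row of $H$ gives $|\sum_jc_{ij}|\le2$. Its empirical loss therefore exceeds the pointwise minimum by at most $\frac2n\sum_{i\text{ bad}}|S_x|$.

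The difference of the kernel sections at $(i,+)$ and $(i,-)$ is $2i^{1-2/s}\psi_i$. We can thus represent $f^1$ by spreading the total coefficients $\pm c_{ij}i^{2/s-1}/2$ evenly over the copies of these atoms, and the coefficient $4$ over the copies of the anchor. This gives
$$\lambda\Omega(f^1)\le\mu\Big(16+4m^{1/p-1/2}\sum_j\|c_{\cdot j}\|_2\Big)\le C\mu\max\{1,V(M)\}.$$

Now consider a test atom with $S_x\le-1/h_0$. If $f_{\mathbf z}(x)\ge0$, its empirical loss exceeds the pointwise minimum by at least $1/(nh_0)$. If $f_{\mathbf z}(x)<0$, it contributes $1/(nh_0)$ to $\mathrm{Ex}(\lambda)$. Comparing $f_{\mathbf z}$ with $f^1$ on Block II therefore gives $\mathrm{Ex}(\lambda)\ge W-\lambda\Omega(f^1)$. ∎

### B.4 Proof of Theorem 2

Let $M$ be the largest power of two not exceeding $c_1\max\{nr^{2-v},M_*\}$. It exists by the lower bound on $r$, and it satisfies $M\le c_1n$ and $\varepsilon_M\ge c_1r/2$. Put $\epsilon=c_2r$ with $c_2\le1/2$. Propositions 5 and 6 hold together with probability at least $2\cdot10^{-4}$.

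Suppose that $\Psi_{t_0}(\lambda)\ge r$. If $a(\lambda)\ge\epsilon$, Proposition 5 applies. Otherwise
$$\lambda\le t_0\lambda_*,\qquad b(\lambda)\ge r/2,\qquad\mu/\varepsilon_M<2c_2/c_1.$$

- If $M\ge d$, then $\varepsilon_M\le\sqrt{c_1}\,r$. By (1), $\mu V(M)/\varepsilon_M\le(2\sqrt{c_1})^{\omega/p}$.
- If $M<d$, then $c_1M_*/2\le M\le M_*$. By (2) and the monotonicity of $V$, $\mu V(M)/\varepsilon_M\le2t_0/c_1$.

Choose $c_1$ small, and then choose $t_0$ and $c_2$ small. Proposition 6 gives $\mathrm{Ex}(\lambda)\ge c\varepsilon_M\ge c'r$. ∎

### B.5 Proof of the corollaries

**Corollary 1.** Theorem 2 with $r=\inf_\lambda\Psi_{t_0}(\lambda)$ gives the lower bound in part 1. This choice of $r$ is admissible for large $n$ by (3). For $q>0$, Theorem 1 and (3) give the upper bound.

Now let $k\ge\sqrt d$. We claim that $\Psi_{t_0}\asymp\Psi_\infty$. Only $\lambda>t_0\lambda_*$ needs checking. If $d\ge n$, then $a(\lambda)\ge c$. If $d\le n$, then
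$$b(\lambda)\le Cb(\lambda_*)=C\lambda_*\sqrt{d/n}\le Ck\mu,$$
so $\min\{1,b\}\le C\min\{1,a\}$. This proves the claim. Theorem 1, and Theorem 2 with $r=\Psi_{t_0}(\lambda)$, now give part 2 and the remaining case of part 1. ∎

**Corollary 2.** Substituting $\lambda=n^{-\theta}$ into Theorem 1 gives the upper bounds. Corollary 1 gives sharpness in expectation. By integrating the tail, it also shows that the first two terms are necessary in the confidence bound.

It remains to show that $2\beta/(1+\beta)$ is necessary. This matters only when $\theta>3/2$. Put
$$\epsilon=n^{-\frac{2\beta}{1+\beta}},\qquad\zeta=\frac1{4n\epsilon},\qquad\zeta'=\sqrt{\lambda/2}.$$
Use three noiseless atoms with input $(\mathbf u,0)$ in group 1 and input zero elsewhere:

- $(0,\zeta,0)$, with label $-1$ and mass $\epsilon$;
- $(0,1,\zeta')$, with label $1$ and mass $n^{-N}$;
- $(1,0,0)$, with label $1$ and the remaining mass.

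Assumption A holds. The linear functions with weight vectors $(1,0,0)$, $(1,-1/\zeta,0)$ and $(1,-1/\zeta,2/(\zeta\zeta'))$ give
$$D(\eta)\le\eta+\min\{2\epsilon,\eta\zeta^{-2}\}+\min\{2n^{-N}/\zeta,\ 4\eta(\zeta\zeta')^{-2}\}.$$
We have $\epsilon^{1-\beta}\zeta^{-2\beta}=16^\beta$ and $D\le1$. So Assumption C holds with an absolute constant once $N=N(\theta,\beta)\ge2$ is large enough. We take $c_\beta$ in Theorem 2 to be at least this constant.

With probability at least $n^{-N}$, the second atom occurs exactly once and the first occurs at most $2n\epsilon$ times. On this event, write $f_{\mathbf z}=\mathbf w\cdot\mathbf u$, and let $\alpha$ be the coefficient of that single observation. Since $\lambda\Omega(f_{\mathbf z})\le1$, we have $|\alpha|\le1/\lambda$.

Suppose that $w_2<0$. The prediction at the second atom is then $w_2+\zeta'^2\alpha<1/2$. Increasing $\alpha$ by a small $x>0$ lowers its empirical loss by at least $x/n$. The other losses and the penalty increase by at most $(2\epsilon\zeta+\lambda)x$, which is less than $x/n$ for large $n$. This contradicts optimality.

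Hence $w_2\ge0$, the first atom is misclassified, and $\mathrm{Ex}(\lambda)\ge\epsilon$. Taking $\delta=n^{-N}/2$ excludes every exponent larger than $2\beta/(1+\beta)$. ∎
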